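\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{When Is the Best Campaign Unique? Deadline Conditions for SIS and SIR Information Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A campaign with deadline $T$ can be modeled as the optimal control of a Susceptible-Infected-Susceptible (SIS) or Susceptible-Infected-Recovered (SIR) epidemic. Kandhway and Kuri proved that the optimal control is unique when $T$ is sufficiently small. In their SIS model we show that this assumption is unnecessary. In their SIR model, which has direct recruitment and a word-of-mouth control bounded by $u_{2max}$, it cannot be dropped. We find the exact threshold when the recovery rate is at most $u_{2max}$: the optimal control is unique for all nonincreasing spreading rates, all cost weights and all seed fractions if and only if $T\le 1/(2u_{2max})$. For a nonincreasing spreading rate and any positive recovery rate, uniqueness also holds for all deadlines beyond an explicit bound, and for every deadline if the word-of-mouth control is absent or sufficiently expensive. These last criteria can fail when the spreading rate increases. For arbitrary spreading rates we give an explicit short-deadline criterion and, when both controls are available, prove uniqueness for almost every pair of deadline and cost scale.
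\end{abstract}

\end{frontmatter}

\section{Introduction}

A campaigner who wants a message to reach many people by a fixed date can pay for advertisements, and can reward people who pass the message on. Kandhway and Kuri \cite{KK} posed the scheduling of these expenses as an optimal control problem for SIS and SIR epidemics. In practice such a problem is solved by computing one solution of the boundary value problem given by Pontryagin's Maximum Principle. Without a uniqueness or sufficiency theorem, the computed campaign need not be the best one.

Theorems 4.2 and 5.2 of \cite{KK} give uniqueness for sufficiently small deadlines. The bound on the deadline involves unevaluated constants that depend on the model parameters. This leaves open how small the deadline has to be, what happens in long campaigns, and whether uniqueness ever fails. We take up these three questions.

\textbf{\emph{Related Work:}} The argument in \cite{KK} follows Fister, Lenhart and McNally \cite{FLM}. Smallness assumptions remain common in later work. Freddi \cite{Freddi} proves small-horizon uniqueness for control of the transmission rate in a general compartmental model, and Soma et al.\ \cite{Soma} require a short horizon or costly interventions. El Mezegueldy and Dardour \cite{ED} obtain uniqueness on every horizon for sparse control of exponentially stable bilinear systems steered to zero, a setting that does not include a growing epidemic.

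For campaigns on networks, \cite{KK2} gives a sufficient condition for uniqueness in an SI model with direct recruitment only. Both kinds of control appear in \cite{KK3}, which proves existence, and in \cite{FG}, which derives and studies optimality systems for the Bass model. None of these three models has recovery. Multiple optimal strategies have been found numerically in lockdown problems \cite{Caulkins}. We know of no earlier sharp deadline, long-deadline uniqueness theorem or non-uniqueness example for the SIR problem of \cite{KK}.

Several of our tools are classical. The SIS proof is Mangasarian's sufficiency argument \cite{Mang} in a logarithmic variable, and the convexity behind it is that of convex-monotone systems \cite{RB}. For the SIR model we use a second-order test of Riccati type, as in \cite{MP}, and the mountain pass idea \cite{AR}. The link between differentiability of a value function and uniqueness is also well known \cite{CS}; see \cite{BMN} for recent work on generic uniqueness.

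\textbf{\emph{The main difficulty in the SIR model}} is that the word-of-mouth control multiplies the state, so the cost need not be convex. Estimates based on Gronwall's inequality deteriorate as the spreading rate grows. We instead measure a perturbation $(\delta s,\delta i)$ by the Fisher-type form $(\delta s)^2/s+(\delta i)^2/i$, with a weight built from the adjoint variables. The large terms then cancel. For a nonincreasing spreading rate, the resulting deadline does not depend on that rate, on the seed fraction or on the price of recruitment.

\textbf{\emph{The contributions of this paper are as follows.}} Here $\gamma$ is the recovery rate.
\begin{enumerate}[(i)]
\item The SIS problem has a unique solution for every deadline (Theorem \ref{thm:sis}).
\item In the SIR problem with a nonincreasing spreading rate, uniqueness holds if $T\max\{\gamma,u_{2max}\}\le 1/2$ (Theorem \ref{thm:sir}). Whenever $Tu_{2max}>1/2$, it fails for some constant spreading rate, weights and seed fraction (Theorem \ref{thm:sharp}). The threshold is therefore exact when $\gamma\le u_{2max}$.
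\item For a nonincreasing spreading rate, SIR uniqueness holds for all sufficiently long deadlines, and for all deadlines if word of mouth is absent or sufficiently expensive (Theorem \ref{thm:sir}). These criteria need the monotonicity assumption (Theorem \ref{thm:increasing}).
\item For an arbitrary spreading rate, we give an explicit short-deadline criterion (Theorem \ref{thm:sir}). If $u_{2max}>0$, we also prove uniqueness for almost every deadline and cost scale (Theorem \ref{thm:generic}).
\end{enumerate}

Sections \ref{sec:sismodel} and \ref{sec:sirmodel} recall the two problems, and Sections \ref{sec:sis} and \ref{sec:sir} analyze them. Section \ref{sec:results} contains the sharpness results and treats the baseline SIR experiment of \cite{KK}. Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{System Model and Problem Formulation: SIS Epidemic}
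\label{sec:sismodel}

Both models are those of \cite{KK}. Throughout, the spreading rate $\beta:[0,\infty)\to[0,\infty)$ is measurable and locally bounded, the recovery rate is $\gamma>0$, and the seed fraction is $i_0\in(0,1)$. Integrals without limits are over $[0,T]$, and $\|\cdot\|$ is the $L^2$ norm. Controls that agree almost everywhere are identified. We write $s_T=s(T)$, and likewise for other variables. We also write $z_\pm=\max\{\pm z,0\}$ and $[z]_0^M=\min\{z_+,M\}$.

In the SIS model, $i$ and $s=1-i$ are the infected and susceptible fractions. Given $b,u_{max}>0$, the campaigner chooses a measurable recruitment rate $u:[0,T]\to[0,u_{max}]$ to solve
\begin{equation}\label{eq:sis}
\min\ J(u)=-i_T+b\|u\|^2\quad\text{subject to}\quad \dot i=\beta si-\gamma i+us,\quad i(0)=i_0 .
\end{equation}

\section{System Model and Problem Formulation: SIR Epidemic}
\label{sec:sirmodel}

The SIR model has a recovered fraction $r=1-s-i$, a direct recruitment control $u_1$ and a word-of-mouth control $u_2$. Let $b,c,u_{1max}>0$ and $u_{2max}\ge0$. Let $\mathcal U$ be the set of measurable $u=(u_1,u_2)$ with $0\le u_j\le u_{jmax}$. With $B=\beta+u_2$, the problem is
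\begin{align}
\min_{u\in\mathcal U}\ J(u)&=-1+s_T+b\|u_1\|^2+c\|u_2\|^2 \label{eq:sir}\\
\text{subject to}\quad \dot s&=-s(Bi+u_1),\qquad \dot i=s(Bi+u_1)-\gamma i,\qquad \dot r=\gamma i, \label{eq:state}
\end{align}
and $(s,i,r)(0)=(1-i_0,i_0,0)$. Every trajectory has $0<s\le1-i_0$, $i\ge i_0e^{-\gamma T}$ and $\int i\,dt\le1/\gamma$.

In both models we put $x=-\log s$. In the SIR model, $\dot x=Bi+u_1$.

\section{Analysis of the Controlled SIS Epidemic}
\label{sec:sis}

\subsection{Existence and Characterization of a Solution}

In the variable $x$ the state equation is
\[
\dot x=f(t,x)+u,\qquad f(t,x)=\beta(t)(1-e^{-x})-\gamma(e^x-1).
\]
An optimal control exists and satisfies the Maximum Principle \cite[Theorem 4.1 and Section 4.2]{KK}. If $\lambda$ is the adjoint variable used there and $p=\lambda s$, the conditions read
\begin{equation}\label{eq:sisopt}
\dot p=-f_x(t,x)\,p,\qquad p(T)=s_T,\qquad u=[p/(2b)]_0^{u_{max}}.
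\end{equation}

\subsection{Uniqueness of the Solution for Every Deadline}

\begin{thm}\label{thm:sis}
For every $T>0$, exactly one control $u$ satisfies \eqref{eq:sisopt}. Every admissible $\hat u$ has $J(\hat u)\ge J(u)+b\|\hat u-u\|^2$.
\end{thm}

\begin{proof}
Let $u$ satisfy \eqref{eq:sisopt}, and let $\hat x$ be the state of $\hat u$. Since $p>0$ and $f$ is concave in $x$, we have $\frac{d}{dt}[p(\hat x-x)]\le p(\hat u-u)$. Convexity of $e^{-x}$ then gives $\hat s_T-s_T\ge-p(T)(\hat x_T-x_T)\ge-\int p(\hat u-u)\,dt$. Hence
\[
J(\hat u)-J(u)\ge\int(2bu-p)(\hat u-u)\,dt+b\|\hat u-u\|^2 .
\]
The integrand is nonnegative by \eqref{eq:sisopt}. Applying the inequality in both directions to two solutions shows that they coincide.
\end{proof}

\section{Analysis of the Controlled SIR Epidemic}
\label{sec:sir}

\subsection{Existence of a Solution}
\label{sec:exist}

Existence is Theorem 5.1 of \cite{KK}. We recall a proof because its ingredients are used later. The set $\mathcal U$ is convex and weakly compact in $L^2$. The system \eqref{eq:state} is affine in $u$, so by the Arzel\`a--Ascoli theorem weak convergence of controls implies uniform convergence of states. Thus $J$ is weakly sequentially lower semicontinuous and attains its minimum.

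\subsection{Solution to the SIR Optimal Control Problem}

For $u\in\mathcal U$, define the adjoint variables $p,q$ by the linear system
\begin{equation}\label{eq:adj}
\dot p=-sm,\qquad \dot q=-m,\qquad m=Bp-\gamma q,\qquad p(T)=s_T,\quad q(T)=0 .
\end{equation}
We call $u$ an \emph{extremal} if $u=S(u)$, where
\begin{equation}\label{eq:S}
S(u)=\Big([p/(2b)]_0^{u_{1max}},\ [pi/(2c)]_0^{u_{2max}}\Big).
\end{equation}
These are the conditions of the Maximum Principle, with $p=-\lambda_ss$ and $q=-\lambda_r$ in the notation of \cite{KK}.\footnote{The arXiv version of \cite{KK} has $1-2s-r$ in place of $1-s-r$ in the formula for $u_2$, and the opposite sign for the $u_2$ term in the equation for $\lambda_r$. Equations \eqref{eq:adj} and \eqref{eq:S} are what its Hamiltonian gives.} We check in \ref{app:second} that every optimal control is an extremal.

Put $w=p-sq$. Differentiation gives
\begin{equation}\label{eq:ids}
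\dot w=s\dot xq,\qquad \dot p=-(Bs-\gamma)p-\gamma w,\qquad \frac{d}{dt}(pi)=psu_1-\gamma iw .
\end{equation}
Let $h_1(z)=\max_{0\le v\le u_{1max}}(zv-bv^2)$ and $h_2(z)=\max_{0\le v\le u_{2max}}(zv-cv^2)$. These functions are nonnegative, nondecreasing and $C^1$. Along an extremal, $h_1'(p)=u_1$ and $h_2'(pi)=u_2$, and the Hamiltonian is
\begin{equation}\label{eq:H}
H=i(\beta p-\gamma q)+h_1(p)+h_2(pi)=im+h_1(p)-cu_2^2 .
\end{equation}
By \eqref{eq:state} and \eqref{eq:adj}, $\frac{d}{dt}(H-\beta pi)+\beta\frac{d}{dt}(pi)=m(\dot i+\gamma i-s\dot x)=0$. So if $\beta$ is monotone, then in the Stieltjes sense
\begin{equation}\label{eq:dH}
dH=pi\,d\beta .
\end{equation}

Define
\[
\bar u=\min\{u_{2max},\,1/(8c)\}.
\]

\begin{lem}\label{lem:apriori}
Let $u$ be an extremal.
\begin{enumerate}[(i)]
\item If $p\ge0$ on $[t_0,T]$, then on that interval $q\ge0$, $w\le s_T$, $pi\le s_T(1-s_T)$ and $u_2\le\bar u$.
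\item If $\beta$ is nonincreasing, then $p\ge s_T$ on $[0,T]$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $q(t)=\int_t^Te^{-\gamma(\theta-t)}Bp\,d\theta\ge0$. By \eqref{eq:ids}, $w\le w(T)=s_T$ and
\[
\frac{d}{dt}\big(pi-s_T(s+i)\big)=psu_1+\gamma i(s_T-w)\ge0 .
\]
Comparison with $t=T$ gives $pi\le s_T(s+i)-s_T^2\le s_T(1-s_T)\le1/4$. The bound on $u_2$ follows from \eqref{eq:S}.

(ii) Otherwise there are $t_1<t_2$ such that $p>0$ on $[t_1,T]$, $p<s_T$ on $[t_1,t_2)$ and $p(t_2)=s_T$. On $[t_1,t_2]$, \eqref{eq:dH} gives $H\ge H(T)\ge h_1(s_T)\ge h_1(p)$. Then $m\ge0$ by \eqref{eq:H}, so $\dot p\le0$ on this interval, a contradiction.
\end{proof}

\subsection{Uniqueness of the Solution for Short and Long Deadlines}

\begin{thm}\label{thm:sir}
In each of the following cases, problem \eqref{eq:sir} has exactly one extremal. In particular, the optimal control and its state and adjoint trajectories are unique.
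\begin{enumerate}[(a)]
\item $\beta$ is arbitrary and $T\big[\bar u+\gamma\big(1+2\int\beta\,dt\big)\big]\le1/2$.
\item $\beta$ is nonincreasing and $T\max\{\gamma,\bar u\}\le1/2$.
\item $\beta$ is nonincreasing and, with $\sigma=c\gamma i_0^3/4$,
\[
T\ge\max\Big\{\frac1{u_{1max}},\frac{2b}{\sigma}\Big\}\log\frac1\sigma .
\]
This includes every $T>0$ when $c\gamma i_0^3\ge4$.
\item $\beta$ is nonincreasing, $u_{2max}=0$, and $T>0$ is arbitrary.
\end{enumerate}
In case (b), $\bar u$ may be replaced by any number that bounds $u_2$ for all extremals.
\end{thm}

Case (a) holds for all small $T$, so it contains Theorem 5.2 of \cite{KK}. The proof rests on two lemmas. Say that $J$ has \emph{quadratic growth} at $u$ if there is $\kappa>0$ such that $J(\hat u)\ge J(u)+\kappa\|\hat u-u\|^2$ for all $\hat u\in\mathcal U$ in an $L^2$ neighborhood of $u$.

\begin{lem}\label{lem:global}
If $J$ has quadratic growth at every extremal, there is exactly one extremal.
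\end{lem}

\begin{lem}\label{lem:weight}
Let $u$ be an extremal with $p>0$, and put $\Lambda(\eps)=1-s+s(1+\eps)^2$. Suppose there is a Lipschitz function $\eps:[0,T]\to[0,1]$ such that $\phi=\eps p$ satisfies, almost everywhere,
\begin{align}
-\dot\phi-(Bs-\gamma)\phi&\ge pu_2\Lambda(\eps), \label{eq:W1}\\
-\dot\phi+m&\ge pu_2\Lambda(\eps). \label{eq:W2}
\end{align}
Then $J$ has quadratic growth at $u$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:sir}]
The two lemmas are proved in \ref{app:second}. In \ref{app:weights} we show, in each case and for every extremal, that $p>0$ and that a suitable $\eps$ exists.
\end{proof}

\subsection{Uniqueness of the Solution for Almost Every Deadline and Cost Scale}

\begin{thm}\label{thm:generic}
Let $\beta$ be arbitrary and $u_{2max}>0$. For almost every $(T,\nu)\in(0,\infty)^2$, problem \eqref{eq:sir} with deadline $T$ and weights $(\nu b,\nu c)$ has exactly one optimal control.
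\end{thm}

\begin{proof}
Regard controls as defined on $[0,\infty)$. The cost is locally Lipschitz in $(T,\nu)$, uniformly in the control, and hence so is the optimal value $V(T,\nu)$. For almost every $(T,\nu)$, the function $V$ is differentiable and $T$ is a Lebesgue point of $\beta$. Fix such a pair and an optimal control $u$. By \eqref{eq:S}, $u$ is continuous; extend it by the constant $u(T)$. Its cost, as a function of deadline and scale, touches $V$ from above at $(T,\nu)$. Equating partial derivatives gives
\[
s_T=1+V-\nu\,\partial_\nu V,\qquad \beta(T)s_Ti_T+h_1(s_T)+h_2(s_Ti_T)=-\partial_TV,
\]
where $h_1,h_2$ are formed with the scaled weights. The first equation determines $s_T$. The second then determines $i_T$, because $h_2$ is strictly increasing on $(0,\infty)$. So all optimal controls have the same $(s,i,p,q)$ at time $T$. After substituting \eqref{eq:S}, the system \eqref{eq:state}, \eqref{eq:adj} is locally Lipschitz in these variables, and its solution backward from $T$ is unique.
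\end{proof}

\section{Results}
\label{sec:results}

We first show that the constant $1/2$ in Theorem \ref{thm:sir}(b) cannot be increased. We then examine the monotonicity assumption, and finally treat an example from \cite{KK}.

\subsection{Constant Spreading Rate: The Exact Deadline}

\begin{thm}\label{thm:sharp}
Let $\gamma,u_{1max},u_{2max},T>0$ satisfy $Tu_{2max}>1/2$. There are a constant $\beta>0$, weights $b,c>0$ and $i_0\in(0,1)$ for which problem \eqref{eq:sir} has at least two optimal controls.
\end{thm}

\begin{proof}
See \ref{app:non}.
\end{proof}

\begin{cor}\label{cor:exact}
Fix $0<\gamma\le u_{2max}$, $u_{1max}>0$ and $T>0$. The optimal control is unique for all nonincreasing $\beta$, all $b,c>0$ and all $i_0\in(0,1)$ if and only if
\[
T\le\frac{1}{2u_{2max}} .
\]
The same holds with ``constant'' in place of ``nonincreasing''.
\end{cor}

\begin{proof}
Combine Theorem \ref{thm:sir}(b) with Theorem \ref{thm:sharp}.
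\end{proof}

In the examples of Theorem \ref{thm:sharp} the two controls reinforce each other. Word of mouth makes early recruits more valuable, and early recruits make word of mouth more valuable. A modest campaign and an intensive one can then be equally good.

\subsection{Increasing Spreading Rate}

If interest rises near the deadline, early recruits may recover before they are useful and so weaken the later epidemic. This is a second source of non-uniqueness, and it does not need word of mouth.

\begin{thm}\label{thm:increasing}
Let $T=1$, $i_0=1/2$, $u_{1max}=3$, and fix any $c>0$ and $u_{2max}\ge0$. For every sufficiently large $\gamma$, there are a nondecreasing step function $\beta$ and a weight $b>0$ for which problem \eqref{eq:sir} has at least two optimal controls. Hence monotonicity cannot be omitted from Theorem \ref{thm:sir}(c) or (d).
\end{thm}

\begin{proof}
See \ref{app:non}.
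\end{proof}

\subsection{The Baseline Experiment}

The baseline SIR experiment in \cite{KK} has $\beta=1$, $\gamma=0.1$, $T=5$, $b=15$, $c=1$, $u_{1max}=0.06$, $u_{2max}=0.3$ and $i_0=0.01$. For these $\gamma$ and $T$, Theorem \ref{thm:sir}(b) applies directly if $c\ge5/4$. We show that the extremal is also unique at $c=1$. By Lemma \ref{lem:apriori} and the last sentence of Theorem \ref{thm:sir}, it suffices to prove that every extremal has $s_T(1-s_T)\le1/5$, since then $u_2\le0.1$.

Suppose an extremal violates this. Then $0.276<s_T<0.724$ and $x\le1.288$. Since $\dot x\ge i=10\dot r$, we have $r\le x/10\le0.129$ and $i\ge1-e^{-x}-x/10\ge0.46x$. Thus $\dot r\ge0.46r$ and $\int r\,dt\le2.2r_T$. Also
\[
s_Ti_T\ge s_T(1-s_T+0.1\log s_T)\ge0.164,
\]
because the middle expression is concave on $[0.276,0.724]$ and the bound holds at both ends. By \eqref{eq:dH}, $H$ is constant, and $H\ge0.164+0.164^2/4>0.17$.

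If $i\le0.06$ and $p\le1.8$, then \eqref{eq:H} gives $H\le0.108+0.054+0.003<0.17$. Hence $p>1.8$ and $u_1=0.06$ up to the first time $t_1$ at which $i=0.06$. This time exists because $i_T\ge0.164$. On $[0,t_1]$ we have $r\le0.014$ and, since $u_2\le1/8$, also $\dot i\le1.025i+0.06$. Therefore
\[
\int_0^{t_1}(1-r)\frac{u_1}{i}\,dt\ge0.986\Big[\log\frac{i}{1.025i+0.06}\Big]_{i=0.01}^{i=0.06}>1.22 .
\]
Integrating $\frac{d}{dt}\log(i/s)=(1-r)(B+u_1/i)-\gamma$ gives
\[
\log(i_T/s_T)\ge-\log99+4.5+1.22-2.2r_T\ge1.12-2.2r_T .
\]
On the other hand, $\log(i_T/s_T)\le\log\big((0.724-r_T)/0.276\big)\le0.97-1.38r_T$. Together these force $r_T>0.18$, which contradicts $r_T\le0.129$.

\section{Conclusion}
\label{sec:conclusion}

The small-deadline assumption of \cite{KK} can be removed for the SIS model but not for the SIR model. For nonincreasing spreading rates and $\gamma\le u_{2max}$, the largest deadline that guarantees SIR uniqueness for all remaining data is exactly $1/(2u_{2max})$. For fixed data with a nonincreasing spreading rate, non-uniqueness is confined to an explicit bounded range of intermediate deadlines.

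Two questions remain open. When $\gamma>u_{2max}$, we do not know whether $Tu_{2max}\le1/2$ alone suffices for nonincreasing spreading rates. We also do not know the best constants in the conditions that involve $c$; the bound in Theorem \ref{thm:sir}(c) is very large when $i_0$ is small.

\appendix

\section{Proofs for Lemmas \ref{lem:global} and \ref{lem:weight} (Local and Global Optimality)}
\label{app:second}

\emph{Expansion of the cost.} Let $u,u+v\in\mathcal U$. States and adjoints refer to $u$, and $\Delta$ denotes the change in a state when $u$ is replaced by $u+v$. Put $\Theta(z)=e^{-z}-1+z$. Then $\Delta i+\Delta r=-\Delta s=s\Delta x-s\Theta(\Delta x)$, and \eqref{eq:adj} gives
\[
\frac{d}{dt}(p\Delta x-q\Delta r)=-sm\Theta(\Delta x)+pv_1+piv_2+pv_2\Delta i .
\]
Integration yields the exact identity
\[
\Delta s_T=s_T\Theta(\Delta x_T)+\int\big(sm\Theta(\Delta x)-pv_1-piv_2-pv_2\Delta i\big)\,dt .
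\]
Let $\xi,\zeta$ solve the linearized equations for $x$ and $\log i$:
\begin{equation}\label{eq:lin}
\dot\xi=Bi\zeta+iv_2+v_1,\qquad \dot\zeta=\frac si\big(\dot\xi-\dot x(\xi+\zeta)\big),\qquad \xi(0)=\zeta(0)=0 .
\end{equation}
By Gronwall's inequality, $\xi,\zeta=O(\|v\|)$, $\Delta x=\xi+O(\|v\|^2)$ and $\Delta i=i\zeta+O(\|v\|^2)$, uniformly in $t$ and $u$. With $d_1=2bu_1-p$ and $d_2=2cu_2-pi$, we obtain
\begin{align}
J(u+v)-J(u)&=\int(d_1v_1+d_2v_2)\,dt+\tfrac12Q(v)+O(\|v\|^3),\label{eq:exp}\\
Q(v)&=s_T\xi_T^2+\int\big(sm\xi^2+2bv_1^2+2cv_2^2-2piv_2\zeta\big)\,dt .\nonumber
\end{align}

For $v=S(u)-u$, the definition \eqref{eq:S} gives $d_1v_1\le-2bv_1^2$ and $d_2v_2\le-2cv_2^2$. Hence, for a small fixed $\eta\in(0,1)$, the map $\Pi(u)=(1-\eta)u+\eta S(u)$ of $\mathcal U$ into itself satisfies
\begin{equation}\label{eq:descent}
J(\Pi(u))\le J(u)-\eta\min\{b,c\}\,\|S(u)-u\|^2\qquad\text{for all }u\in\mathcal U .
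\end{equation}
In particular, every optimal control is an extremal.

\begin{proof}[Proof of Lemma \ref{lem:global}]
An extremal exists because an optimal control does. The map $S$ is continuous in $L^2$. Its range is relatively compact, since it consists of uniformly bounded, uniformly Lipschitz functions.

Suppose there are two distinct extremals. Let $\ell$ be the infimum, over continuous paths in $\mathcal U$ joining them, of the maximum of $J$ on the path. Choose paths $\Gamma_n$ on which $J\le\ell+1/n$. Since $\Pi$ fixes extremals, $\Pi\circ\Gamma_n$ joins the same endpoints. So some point $u^n$ of $\Gamma_n$ satisfies
\[
\ell\le J(\Pi(u^n))\le J(u^n)\le\ell+1/n .
\]
By \eqref{eq:descent}, $\|S(u^n)-u^n\|\to0$. Along a subsequence, $u^n$ therefore converges to an extremal $u^*$ with $J(u^*)=\ell$.

At least one endpoint differs from $u^*$. Take $\delta>0$ smaller than its distance from $u^*$, and so small that $J\ge\ell+\kappa\delta^2$ at all points of $\mathcal U$ at distance $\delta$ from $u^*$. For large $n$ in the subsequence, $\Gamma_n$ contains such a point. This contradicts $J\le\ell+1/n$ on $\Gamma_n$.
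\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
Let $\mathcal V$ be the subspace of $v\in L^2$ with $d_1v_1=d_2v_2=0$ almost everywhere. We first show that $Q>0$ on $\mathcal V\setminus\{0\}$.

Put $z=\xi+\zeta$ and $E=s\xi^2+i\zeta^2$. From \eqref{eq:state} and \eqref{eq:lin},
\begin{align*}
\dot E&=2s\dot\xi z-s\dot xz^2-\gamma i\zeta^2\\
&=(Bs-\gamma)i\zeta^2-Bis\xi^2+2siv_2z+s(2v_1z-u_1z^2).
\end{align*}
Let $Y=\zeta+\eps sz$. Subtracting $\frac{d}{dt}(\phi E)$ from the integrand of $Q$ gives
\[
Q(v)=s_T\xi_T^2+\phi_TE_T+\int(N_1+N_2)\,dt,
\]
where
\begin{align*}
N_1&=2bv_1^2-\phi s(2v_1z-u_1z^2),\\
N_2&=(m-\dot\phi+\phi Bi)s\xi^2+\big(-\dot\phi-(Bs-\gamma)\phi\big)i\zeta^2+2cv_2^2-2piv_2Y .
\end{align*}
Let $v\in\mathcal V$. Where $d_1\ne0$, we have $v_1=0$ and $N_1\ge0$. Where $d_1=0$, we have $p=2bu_1$ and
\[
N_1=2b\big[(1-\eps s)v_1^2+\eps s(v_1-u_1z)^2\big]\ge2bi_0v_1^2 .
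\]
The Cauchy--Schwarz inequality and $s+i\le1$ give $iY^2\le[(1+\eps s)^2+\eps^2si]E\le\Lambda(\eps)E$. By \eqref{eq:W1} and \eqref{eq:W2},
\[
N_2\ge piu_2Y^2+2cv_2^2-2piv_2Y .
\]
Where $d_2\ne0$, we have $v_2=0$ and the right side is nonnegative. Where $d_2=0$, it equals $2c(v_2-u_2Y)^2$. Thus $Q(v)\ge0$. If $Q(v)=0$, then $v_1=0$ and $|v_2|\le u_2|Y|$ almost everywhere. Gronwall's inequality in \eqref{eq:lin} then gives $\xi=\zeta=0$, so $v=0$.

Now suppose quadratic growth fails. There are nonzero $v^n\to0$ with $u+v^n\in\mathcal U$ and $J(u+v^n)-J(u)\le\|v^n\|^2/n$. We may assume that $\hat v^n=v^n/\|v^n\|$ converges weakly to some $\hat v$. Since $u$ is an extremal, $d_jv_j^n\ge0$ pointwise. Hence \eqref{eq:exp} implies $\int|d_j\hat v_j^n|\,dt\to0$ and $\limsup Q(\hat v^n)\le0$. The first relation gives $\hat v\in\mathcal V$.

Weak convergence of $v$ implies uniform convergence of $\xi$ and $\zeta$. So $Q(v)-2b\|v_1\|^2-2c\|v_2\|^2$ is weakly sequentially continuous. It follows that $Q(\hat v)\le0$, and therefore $\hat v=0$. But then $\liminf Q(\hat v^n)\ge2\min\{b,c\}>0$, a contradiction.
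\end{proof}

\section{Proof for Theorem \ref{thm:sir} (Construction of the Weights)}
\label{app:weights}

Fix an extremal. In cases (a) and (b) we regard all functions as functions of the remaining time $\tau=T-t$, and a prime denotes $d/d\tau$. Where $p>0$, put $y=q/p$ and $k=m/p=B-\gamma y$. Then
\begin{equation}\label{eq:y}
p'=skp,\qquad y'=k(1-sy),\qquad y=0\ \text{ at }\ \tau=0 .
\end{equation}
Conditions \eqref{eq:W1} and \eqref{eq:W2} become
\begin{align}
\eps'+\gamma(1-sy)\eps&\ge u_2\Lambda(\eps),\label{eq:E1}\\
\eps'+(1+s\eps)k&\ge u_2\Lambda(\eps).\label{eq:E2}
\end{align}

\subsection*{Case (a)}

Let $K=1+2\int\beta\,dt$. As long as $p>0$, Lemma \ref{lem:apriori} gives $y\ge0$ and $u_2\le\bar u$, so $y'\le\beta+\bar u+\gamma y^2$. As long as also $y\le K$, it follows that $y\le K/2+\gamma K^2\tau$, which is less than $K$ for $\tau<T$. Hence $y\le K$ and $p'\ge-\gamma Kp$. So $p$ cannot reach zero, and these bounds hold on all of $[0,T]$.

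Take $\eps=\tau/(2T-\tau)\in[0,1]$. Then
\[
\eps'=\frac{(1+\eps)^2}{2T}\ge(\bar u+\gamma K)(1+\eps)^2 .
\]
The second term on the left of each of \eqref{eq:E1} and \eqref{eq:E2} is at least $-\gamma K(1+\eps)^2$. Since $\Lambda(\eps)\le(1+\eps)^2$, both inequalities hold.

\subsection*{Case (b)}

By Lemma \ref{lem:apriori}, $p>0$, $y\ge0$ and $u_2\le\bar u$. This is the only use of $\bar u$. Relations \eqref{eq:y}--\eqref{eq:E2} are invariant under a change of time unit, so we may assume
\[
T=1/2,\qquad \gamma\le1,\qquad u_2\le1 .
\]
Put $\bar B=\beta+1$, which is nondecreasing in $\tau$, and $\omega=(1-e^{-\gamma\tau})/\gamma\le1/2$.

\emph{Step 1: a bound on $y$.} Let $Z'=\bar B-\gamma Z$ with $Z(0)=0$. Then $0\le Z\le\bar B\omega$ and $Z'\ge0$. We claim that $(B-\gamma Z)(1-sZ)\le Z'$. If $B\ge\gamma Z$, the left side is at most $B-\gamma Z\le Z'$. If $B<\gamma Z$, then $\beta<Z\le(\beta+1)/2$, so $Z<1$ and the left side is negative. Thus $Z$ is a supersolution of the equation for $y$, and scalar comparison gives
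\begin{equation}\label{eq:ybound}
y\le\bar B\omega\le\bar B/2,\qquad k\ge\bar B/2-(1-u_2).
\end{equation}

\emph{Step 2: the weight.} Put $g=\bar B-\gamma\ge0$, and define
\[
\alpha(\tau)=\frac{\tau}{1-\tau},\qquad
\chi(\tau)=\gamma\int_\tau^{1/2}\exp\Big(-\int_\tau^\theta g\Big)\alpha(\theta)\,d\theta,\qquad
\eps=\alpha-\chi\,(y-1)_+ .
\]
These functions are Lipschitz, and $\eps\le\alpha\le1$. Moreover $\chi'=g\chi-\gamma\alpha$ and $\alpha'=(1+\alpha)^2$, so
\[
\Lambda(\alpha)=1-s+s\alpha'\ge1+s\alpha\ge1 .
\]

Consider a time at which $y>1$. By \eqref{eq:ybound}, $\bar B\omega>1$. Hence $\bar B>2$, $k\ge u_2$ and $g>\bar B(1-\gamma\omega)=\bar Be^{-\gamma\tau}$. It follows that
\[
\frac{\gamma y}{g}\le e^{\gamma\tau}-1\le\tau+\frac{\tau^2}{2(1-\tau)}=\frac{\tau(2-\tau)}{2(1-\tau)}<1 .
\]
For $\tau\le\theta\le1/2$ we have $g(\theta)\ge g(\tau)$, $\alpha(\theta)\le1$ and $\alpha(\theta)\le\alpha(\tau)+2(\theta-\tau)/(1-\tau)$. Inserting these bounds in the definition of $\chi$ gives $g\chi\le\gamma$ and $g\chi\le\gamma\alpha+2\gamma/((1-\tau)g)$. Therefore, almost everywhere on $\{y>1\}$,
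\begin{equation}\label{eq:chi}
\chi y\le1,\qquad \chi'y\le\frac{\tau(2-\tau)}{(1-\tau)^2}=\alpha'-1 .
\end{equation}

\emph{Step 3: inequality \eqref{eq:E1}.} Almost everywhere on $\{y\le1\}$ we have $\eps=\alpha$ and $\eps'=\alpha'$, so the left side of \eqref{eq:E1} is at least $\alpha'\ge\Lambda(\alpha)$. On $\{y>1\}$ we have $\gamma\eps-\chi k=-\chi'+(1-u_2)\chi$. Using \eqref{eq:y} and then \eqref{eq:chi},
\begin{align}
\eps'+\gamma(1-sy)\eps&=\alpha'-\chi'(y-1)+(1-sy)(\gamma\eps-\chi k)\nonumber\\
&=\alpha'-(1-s)\chi'y+(1-u_2)\chi(1-sy)\nonumber\\
&\ge\Lambda(\alpha)+(1-u_2)\chi(1-sy).\label{eq:key}
\end{align}
Since $\chi(1-sy)\ge-1\ge-\Lambda(\alpha)$, on both sets we obtain
\begin{equation}\label{eq:key2}
\eps'+\gamma(1-sy)\eps\ge u_2\Lambda(\alpha)\ge0 .
\end{equation}
As $\eps(0)=0$, an integrating factor gives $\eps\ge0$. Thus $0\le\eps\le\alpha$ and $\Lambda(\eps)\le\Lambda(\alpha)$, which proves \eqref{eq:E1}.

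\emph{Step 4: inequality \eqref{eq:E2}.} We show that its left side is at least $u_2\Lambda(\alpha)$ in each of three cases.
\begin{itemize}
\item If $y\le1$, then by \eqref{eq:ybound} it is at least $\Lambda(\alpha)-(1+s\alpha)(1-u_2)\ge u_2\Lambda(\alpha)$.
\item If $y>1$ and $sy\ge1$, then $\eps'\ge u_2\Lambda(\alpha)$ by \eqref{eq:key2}, and $k\ge0$.
\item If $y>1$ and $sy<1$, then $\eps'\ge\Lambda(\alpha)-1$ by \eqref{eq:key}, and $k\ge u_2$. The left side is at least $\Lambda(\alpha)-1+u_2\ge u_2\Lambda(\alpha)$.
\end{itemize}

\subsection*{Cases (c) and (d)}

We return to forward time. By Lemma \ref{lem:apriori}, $p\ge s_T>0$ and $w\le s_T$. Put
\[
U(t)=\int_t^Tu_2\,d\theta,\qquad g_0=\beta s-\gamma,\qquad G(t,\theta)=\exp\int_t^\theta g_0 .
\]
The function $g_0$ is nonincreasing and $\dot i\ge g_0i$. Hence, for $t\le\theta$,
\begin{equation}\label{eq:G}
G(t,\theta)\le G(0,\theta-t)\le i(\theta-t)/i_0 .
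\end{equation}
The set where $g_0>0$ is an initial interval, so also $\exp\int(g_0)_+\,dt\le1/i_0$.

\emph{Step 1: $U(0)\le i_0^2/7$.} This is trivial in case (d). In case (c) we have $s_T\le\sigma$. Indeed, if $s_T>\sigma$, then $u_1\ge\min\{u_{1max},\sigma/(2b)\}$ throughout, and the hypothesis on $T$ gives $s_T\le\exp(-\int u_1\,dt)\le\sigma$.

Solving the equation for $p$ in \eqref{eq:ids}, and using $w\le s_T$ and \eqref{eq:G}, we get
\[
p(t)\le s_Te^{U(t)}\Big(G(t,T)+\gamma\int_t^TG(t,\theta)\,d\theta\Big)
\le s_Te^{U(t)}\,\frac{i(T-t)+r(T-t)}{i_0}\le\frac{\sigma e^{U(t)}}{i_0}.
\]
Thus $\frac{d}{dt}e^{-U}=u_2e^{-U}\le\sigma i/(2ci_0)$. Integration gives $1-e^{-U(0)}\le\sigma/(2c\gamma i_0)=i_0^2/8$. The claim follows from $-\log(1-z)\le z/(1-z)$.

\emph{Step 2: the negative part of $m$.} Put $m_0=\beta p-\gamma q$, so that $m=m_0+pu_2\ge m_0$. We have $m_0(T)\ge0$ and, in the Stieltjes sense,
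\[
dm_0=p\,d\beta-g_0m\,dt\le(-g_0m_0+\gamma pu_2)\,dt .
\]
An integrating factor gives $m_-(t)\le\gamma\int_t^TG(t,\theta)\,pu_2\,d\theta$. By \eqref{eq:G}, $\gamma\int_0^\theta G(t,\theta)\,dt\le1/i_0$. With $P(t)=\max_{[t,T]}p$, Fubini's theorem therefore gives
\[
\int_t^Tm_-\,d\theta\le\frac1{i_0}\int_t^Tpu_2\,d\theta\le\frac{U(0)P(t)}{i_0}.
\]
Since $\dot p\le m_-$, it follows that $P\le p+P/7$, that is, $P\le7p/6$.

\emph{Step 3: the weight.} Define $\phi\ge0$ by
\[
-\dot\phi=(Bs-\gamma)_+\phi+4pu_2+m_-,\qquad\phi(T)=0 .
\]
Since $(Bs-\gamma)_+\le(g_0)_++u_2$, the preceding bounds give
\[
\phi\le\frac{e^{U(0)}}{i_0}\Big(4+\frac1{i_0}\Big)U(0)P\le\frac56e^{1/7}p<p .
\]
So $\eps=\phi/p$ lies in $[0,1]$ and $\Lambda(\eps)\le4$. Inequalities \eqref{eq:W1} and \eqref{eq:W2} now follow from the definition of $\phi$. \qed

\section{Proofs for Theorems \ref{thm:sharp} and \ref{thm:increasing} (Non-uniqueness)}
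\label{app:non}

\emph{A connectedness argument.} Let one of the weights $b,c$ range over $(0,\infty)$, with all other data fixed. Fix $j\in\{1,2\}$ and a number $X_0$. Suppose that no optimal control, at any value of the weight, has $\int u_j\,dt=X_0$, but that smaller and larger values both occur. Then some value of the weight has two optimal controls.

To see this, consider the set of weights with an optimal control satisfying $\int u_j\,dt\le X_0$, and the corresponding set for $\int u_j\,dt\ge X_0$. By Section \ref{sec:exist}, optimal controls for a convergent sequence of weights have a weakly convergent subsequence, whose limit is optimal for the limiting weight. So both sets are closed in $(0,\infty)$. They are nonempty and cover $(0,\infty)$, so they intersect. At a common point the two controls differ, since the value $X_0$ is excluded.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
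Write $X=\int u_2\,dt\in[0,L]$, where $L=Tu_{2max}>1/2$. Put
\[
F(u_2)=\inf_{u_1}\big\{-1+s_T+b\|u_1\|^2\big\}.
\]

\emph{Step 1: reduction to one variable.} We show that for every $\delta>0$ there are a constant $\beta$ and numbers $b,i_0$ and $A>0$ such that
\begin{equation}\label{eq:F}
|F(u_2)/A+e^{2X}|\le\delta\qquad\text{for all admissible }u_2 .
\end{equation}
Fix $\beta>\gamma$, take $i_0=b^{-2}$, and let $b\to\infty$. Let $\pi$ solve $\dot\pi=-(B-\gamma)\pi-\gamma$ with $\pi(T)=1$. Integrating $\frac{d}{dt}(\pi i+r)$ gives
\[
1-s_T=\pi(0)i_0+\int\pi\big[u_1-(1-s)(Bi+u_1)\big]\,dt .
\]
By Gronwall's inequality, $i\le1-s=O(i_0+\|u_1\|)$. Hence $1-s_T=\int\pi u_1\,dt+O(b^{-2}+\|u_1\|^2)$, with a constant independent of $b$ and of the controls. Completing the square gives a lower bound for $F$. The control $u_1=\pi/(2b)$, which is admissible for large $b$, gives a matching upper bound. So $bF(u_2)\to-\|\pi\|^2/4$ uniformly in $u_2$.

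Next,
\[
\pi(t)=e^{(\beta-\gamma)(T-t)}\exp\Big(\int_t^Tu_2\Big)\Big[1+\gamma\int_t^T\exp\Big(-\int_\theta^T(B-\gamma)\Big)d\theta\Big].
\]
The bracket lies in $[1,1+\gamma/(\beta-\gamma)]$, and $|\int_t^Tu_2-X|\le u_{2max}t$. Put $A_\beta=\int e^{2(\beta-\gamma)(T-t)}dt$. As $\beta\to\infty$, the probability density $e^{2(\beta-\gamma)(T-t)}/A_\beta$ concentrates at $t=0$. Therefore $\|\pi\|^2/A_\beta\to e^{2X}$ uniformly in $u_2$. Choosing first $\beta$ and then $b$ large gives \eqref{eq:F} with $A=A_\beta/(4b)$.

\emph{Step 2: an excluded value.} Fix $X_0\in(1/2,L)$, and put $f_\lambda(X)=\lambda X^2-e^{2X}$ for $\lambda\ge0$. If $f_\lambda'(X_0)=0$, then
\[
f_\lambda''(X_0)=2e^{2X_0}(1/X_0-2)<0 .
\]
So $X_0$ never minimizes $f_\lambda$ on $[0,L]$. The gap $f_\lambda(X_0)-\min_{[0,L]}f_\lambda$ is positive and continuous in $\lambda\ge0$, and it tends to infinity with $\lambda$. It is therefore at least $3\delta$ for some $\delta>0$. Apply Step 1 with this $\delta$, and write $c=\lambda AT$.

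We have $c\|u_2\|^2\ge\lambda AX^2$, with equality for constant $u_2$. By \eqref{eq:F}, every optimal control satisfies
\[
f_\lambda(X)\le\min_{[0,L]}f_\lambda+2\delta<f_\lambda(X_0).
\]
Thus $X\ne X_0$. If $\lambda X_0\le1$, then $f_\lambda$ decreases on $[0,X_0]$, so $X>X_0$. Comparison with the zero control gives $X^2\le T\|u_2\|^2\le T/c$, so $X<X_0$ for large $c$. The connectedness argument, applied to the weight $c$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:increasing}]
Write $\gamma=\delta^{-2}$, and take $\beta=0$ before time $1-\delta$ and $\beta=4\gamma$ afterwards. Put $X=\int u_1\,dt$ and $\psi(s)=\log s-4s$. The function $\psi$ is concave with its maximum at $1/4$, and
\[
\psi(1/16)<\psi(1/2)<\psi(1/8)<\psi(1/4).
\]
Let $s_*,i_*$ be the states at time $1-\delta$. As $\delta\to0$, uniformly over $\mathcal U$,
\[
\int u_2i\,dt\le\frac{u_{2max}}{\gamma}=o(1),\qquad s_*=\tfrac12e^{-X}+o(1),\qquad i_*\le e^{-\gamma(1-\delta)}+\frac{3+u_{2max}}{\gamma}=o(1).
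\]
On $[1-\delta,1]$,
\begin{equation}\label{eq:psi}
\frac{d}{dt}\big(\psi(s)-4i\big)=-u_1-u_2i .
\end{equation}
Hence $\psi(s_T)\ge\psi(\frac12e^{-X})-o(1)$. For all small $\delta$ it follows that
\begin{equation}\label{eq:two}
X\le\log2\ \Rightarrow\ s_T>1/16,\qquad\qquad X=\log2\ \Rightarrow\ s_T>1/8 .
\end{equation}

We claim that the constant control $(\delta,0)$ has $s_T\le1/8$ for small $\delta$. Suppose not. Then $\dot i\ge\delta/8-\gamma i$, so $i_*\ge\delta^3/8$. For this control $s_*\to1/2$. By concavity and $\psi(1/8)>\psi(1/2)$, there is $\kappa>0$, independent of small $\delta$, with $\psi(s)-\psi(s_*)\ge\kappa(s_*-s)$ for $s\in[1/8,s_*]$. Put $Y=4i_*+\kappa(s_*-s)$. On $[1-\delta,1]$, \eqref{eq:psi} gives $4i\ge Y$, so $\dot Y\ge4\kappa\gamma si\ge\kappa\gamma Y/8$. Thus
\[
4\ge Y(1)\ge\tfrac12\delta^3e^{\kappa/(8\delta)},
\]
which is false for small $\delta$. This proves the claim.

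Fix such a $\delta<\log2$. By \eqref{eq:two}, any control with $X=\log2$ has $J+1>1/8+b(\log2)^2$. It is therefore worse than $(\delta,0)$ for every $b$. The constant control $(3,0)$ has $J+1\le e^{-3}/2+9b$, which is less than $1/16$ for small $b$. By \eqref{eq:two}, optimal controls then have $X>\log2$. For large $b$ they have $X\le b^{-1/2}<\log2$. The connectedness argument, applied to the weight $b$, gives two optimal controls.

Finally, $c\gamma i_0^3\ge4$ for large $\gamma$, and $u_{2max}=0$ is allowed. So all hypotheses of Theorem \ref{thm:sir}(c) and (d) other than monotonicity can be met.
\end{proof}

\end{document}
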